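\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\kl}{kl}

\title{Beyond the Counting Bound for Exact and Noisy\\ Sparse M\"obius Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

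\begin{abstract}
We study how many evaluations are needed to learn an $s$-sparse polynomial $f:\{0,1\}^n\to\mathbb R$ of degree $d$ whose coefficients do not cancel. The FASMT algorithm of Erginbas, Kang, Polito and Ramchandran uses $O(sd\log(2n/d))$ queries, and their counting lower bound is smaller by a factor of $\log s$. We show that the counting bound is not tight in general. If $s\le d$, or if $s=\Theta(d^k)$ for a fixed integer $k\ge1$, then $\Omega(sd)$ queries are necessary, even for unweighted hypergraphs. In these cases FASMT is optimal for $d=\Theta(n)$. We then allow each answer to be wrong with constant probability. For $s=\Theta(d^k)$ and $d=n^{\Omega(1)}$, the query complexity becomes $\Theta(sd\log n)$, which is a factor of $\log s$ above the counting bound or more. The lower bound $\Omega(sd\log d)$ behind this result also holds for every $s$ between $d^{\log d}$ and $2^{d^{1-\varepsilon}}$. For $d=n^{\Omega(1)}$ we match it there up to a factor of $\log\log s$, and we determine the complexity up to a constant when the error probability is small. The algorithm rests on an optimal test of whether a proposed polynomial is correct.
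\end{abstract}

\section{Introduction}

Many reconstruction problems with additive queries are settled by a counting argument. One divides the number of bits in the hidden object by the number of bits in an answer, and a good algorithm meets this ratio. Weighted graphs and hypergraphs of constant rank are standard examples \citep{bshouty2010}. We ask whether counting still gives the right answer when the rank grows.

\paragraph{The counting bound.}
A weighted hypergraph is the same object as a multilinear polynomial on $\{0,1\}^n$, and its edge weights form the M\"obius transform of that polynomial. \citet{erginbas2026} recover $s$ non-cancelling coefficients of degree at most $d$ from $O(sd\log(2n/d))$ evaluations with their algorithm FASMT. (We write $2n/d$ so that the bound makes sense at $d=n$.) Their lower bound, $\Omega(sd\log(n/d)/\log s)$, credits each answer with $\Theta(\log s)$ bits. We construct families in which every query has at most two possible answers, one of which is rare. The learner must then search, and the search costs more than counting predicts.

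\paragraph{Noisy queries.}
The first open question of \citet{erginbas2026} is how to handle a noisy oracle. A single error can do much harm, because FASMT subtracts each recovered term from later answers. Our lower bounds exploit a subtler danger: \textbf{a missed term can be absorbed into the weights of other terms, so that the error is visible to only one of the queries that the learner might make}. Our algorithm uses the converse. An error can hide this well only if it touches many recovered terms, and each of these offers a chance to find it.

\subsection{Main Contributions}

Two quantities describe our bounds:
\begin{equation}\label{eq:V}
V(s,d)=s+\frac{sd\log(2d)}{\log(2sd)},\qquad
\lambda=\log\Bigl(2+\frac{\log s}{\log n}\Bigr).
\end{equation}
We call a sequence of pairs $(s,d)$ with $d\to\infty$ \emph{admissible} if
\begin{equation}\label{eq:adm}
s=\Theta(d^k)\ \text{ for a fixed integer }k\ge1,
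\qquad\text{or}\qquad
d^{\log d}\le s\le 2^{d^{1-\varepsilon}}\ \text{ for a fixed }\varepsilon>0.
\end{equation}
For such pairs $V(s,d)=\Theta(sd\log d/\log s)$. Constants in statements about admissible pairs may depend on the constants in \eqref{eq:adm}.

\begin{enumerate}
\item \textbf{Lower bounds for exact queries.} Randomized algorithms need $\Omega(sd)$ queries for all $2\le s\le d$, and $\Omega(V(s,d))$ queries for admissible pairs (Theorem~\ref{thm:few} and Corollary~\ref{cor:lower}). Hence FASMT is optimal when $d=\Theta(n)$ and either $s\le d$ or $s=\Theta(d^k)$.

\item \textbf{Lower bounds for noisy queries.} For admissible pairs, error probability $\delta$ requires $\Omega(V(s,d)\log(s/\delta))$ noisy queries (Corollary~\ref{cor:lower}). At constant error this is $\Omega(sd\log d)$, with no $\log s$ in the denominator.

\item \textbf{A robust algorithm.} For all parameters,
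\[
O\bigl(sd\log n+\lambda\,sd\log(2d)+V(s,d)\log(1/\delta)\bigr)
\]
noisy queries suffice (Theorem~\ref{thm:upper}). For admissible pairs with $d=n^{\Omega(1)}$, this is within a factor $\lambda=O(\log\log s)$ of the lower bound. It is within a constant if $s=\Theta(d^k)$ or $\delta\le s^{-\lambda}$.

\item \textbf{Application to hypergraphs and coverage functions.} The lower bounds for exact queries use only unweighted hypergraphs. They close the logarithmic gap left by \citet{chakrabarty2012} for coverage functions when $s\le n$ or $s=\Theta(n^k)$ (Corollary~\ref{cor:coverage}).
\end{enumerate}

The restrictions on $s$ matter. We do not improve on the counting bound when $s=d^\alpha$ for a fixed non-integer $\alpha>1$. For exact queries, our improvement is unbounded only when $d=n^{1-o(1)}$.

\subsection{Related Works}

\paragraph{Sparse M\"obius transforms.}
Without a degree bound, \citet{chakrabarty2012} proved that $O(sn)$ queries suffice for positive coefficients and that $\Omega(sn/\log s)$ are necessary. \citet{wendler2021} use at most $sn-s\log s+s$ queries under a non-cancellation condition. \citet{erginbas2026} introduced the dependence on $d$ quoted above. \citet{kang2024} treat noise when the coefficients are placed at random. The case of one term is noisy adaptive group testing \citep{scarlett2019}.

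\paragraph{Sources of our techniques.}
Theorem~\ref{thm:few} embeds the problem of learning a partition \citep{reyzin2007}, with queries on arbitrary subsets in place of pairs. Its deterministic part adapts the unique-colorability argument of \citet{liu2022}. Sparse polynomials that are non-zero at a single point are the classical obstacle to interpolation when cancellation is allowed \citep{roth1991}. We make them compatible with positivity by placing them just outside a family of heavy coefficients. This resembles the border bound for mining frequent sets \citep{mannila1997}, and the use of heavy coefficients to hide negative ones by \citet{chakrabarty2012}. From \citet{feige1994} we take noisy binary search, noisy OR, and the principle that finding $t$ ones among $K$ noisy bits costs about $K\log t$ reads.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$, and we identify points of $\{0,1\}^n$ with subsets of $[n]$. The symbol $\log$ denotes the binary logarithm. Throughout, $n\ge2$, $1\le d\le n$, and error probabilities are at most $1/3$. We assume $s\le(n+1)^d$, since there are no more monomials of degree at most $d$ than that.

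\subsection{Sparse Polynomials and the Order of Terms}

Let $x^S=\prod_{i\in S}x_i$. A polynomial $f=\sum_S F(S)x^S$ takes the values $f(X)=\sum_{S\subseteq X}F(S)$. Its \emph{monomials} are the sets $S$ with $F(S)\ne0$, and its \emph{terms} are the corresponding pairs $(S,F(S))$. We use the assumption of \citet{erginbas2026}.

\begin{assumption}[No Cancellation]\label{ass}
Every non-empty set of terms of $f$ has a non-zero total coefficient.
\end{assumption}

A polynomial is \emph{valid} if it has degree at most $d$ and satisfies Assumption~\ref{ass}. In that case $f(X)\neq0$ exactly when $X$ contains a monomial, and deleting terms preserves validity. Our lower bounds use two classes of valid polynomials with at most $s$ terms. In $\cF_{n,s,d}$ the coefficients lie in $[s]$, as in the counting bound. In $\cH_{n,s,d}$ they all equal $1$.

\begin{definition}[Heads and Lists]
Write $S\prec T$ if the largest element of $S\triangle T$ lies in $T$. This total order extends inclusion. Let $\head_N(f)$ be the sequence of the first $N$ terms of $f$ in this order, or of all its terms if there are fewer. A \textbf{list} $L$ is a sequence of pairs $(S_i,w_i)$, and $f_L=\sum_i w_ix^{S_i}$. The list is \textbf{well formed} if its sets strictly increase and have size at most $d$, and its weights are non-zero.
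\end{definition}

\subsection{Query Models}

An \emph{exact oracle} answers the query $X$ with $f(X)$. A \emph{noisy oracle} returns $f(X)$ with probability at least $2/3$, conditionally on everything that has happened so far, and otherwise returns any real number. A \emph{Gaussian oracle} adds fresh $N(0,\sigma^2)$ noise to each answer.

Suppose that $f$ has integer coefficients. Averaging $\lceil4\sigma^2\rceil$ Gaussian answers and rounding then simulates a noisy oracle, because a standard normal variable lies in $(-1,1)$ with probability above $2/3$. In every model, an oracle for $f$ gives one for $f-f_L$.

A majority vote over $O(\log(1/\eta))$ noisy answers finds a value with error probability $\eta$. We also need two primitives, whose proofs are recalled in Appendix~\ref{app:primitives}.

\begin{lemma}[\citealp{feige1994}]\label{lem:frpu}
Suppose each read of a bit among $a_1,\dots,a_m$ is correct with conditional probability at least $2/3$.
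\begin{enumerate}
\item[(i)] If the bits are non-decreasing, $O(\log(m/\eta))$ reads find the first $1$, or report that there is none, with error probability at most $\eta$.
\item[(ii)] With $O(m)$ reads one can compute their OR with error probability at most $1/10$.
\end{enumerate}
The bounds on the number of reads hold for all bits and all answers.
\end{lemma}

\subsection{Needles}

For $Z\subseteq U\subseteq[n]$, define the \emph{needle}
\begin{equation}\label{eq:needle}
\chi_Z=x^{U\setminus Z}\prod_{i\in Z}(1-x_i)=\sum_{P\subseteq Z}(-1)^{|Z|-|P|}x^{U\setminus P}.
\end{equation}
Its value at $X$ is $1$ if $X\cap U=U\setminus Z$, and $0$ otherwise. Each query therefore sees exactly one needle on $U$. For non-empty $Z$ the needle violates Assumption~\ref{ass}, but its negative terms can be paid for by existing ones.

\emph{Example: Exchanging two edges.} Take the hypergraph with edges $U\setminus\{i\}$ for $i\in U$. Adding $\chi_{\{i,j\}}$ replaces $U\setminus\{i\}$ and $U\setminus\{j\}$ by $U$ and $U\setminus\{i,j\}$. The hypergraph has only $|U|$ edges, yet ruling out all these exchanges takes $\binom{|U|}2$ queries.

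\section{Algorithms}

We first give a direct algorithm that is sufficient when $s$ is polynomial in $n$. For larger $s$, its union bound over the terms costs $\log s$ in place of $\log n$. To reduce this cost, we recover terms with modest confidence and then check them in batches of growing size.

\subsection{Scanning for Terms}

The following procedure combines the depth-first peeling of FASMT with noisy binary search.

\begin{lemma}[Scanning]\label{lem:scan}
There is a procedure $\textsc{Scan}(g,N,\eta)$ that always makes $O(Nd\log(nN/\eta))$ noisy queries and returns at most $N$ terms. If $g$ is valid, it returns $\head_N(g)$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $A=\{a_1>\dots>a_p\}$ be the first monomial of $g$, and suppose that $S=\{a_1,\dots,a_i\}$ is known. By validity, the bits $\mathbf 1[g(S\cup[j])\ne0]$ for $j=0,\dots,n$ are non-decreasing. If $i=p$, the first $1$ is at $j=0$. If $i<p$, it is at $j=a_{i+1}$: this query contains $A$, while for smaller $j$ all subsets of $S\cup[j]$ precede $A$. If $g=0$, there is no $1$.

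Thus at most $d+1$ searches find $A$ or show that $g=0$. A majority vote gives the coefficient $g(A)$. Subtract the term and repeat, for at most $N$ terms, stopping if any term needs more than $d+1$ searches. Give each search and each vote error probability $\eta/(N(d+2))$, and apply Lemma~\ref{lem:frpu}(i).
\end{proof}

\subsection{Checking a List}

Fix a valid $g$ and a well-formed list $L$. Let $h=g-f_L$, with coefficients $H$. Call a set $S$ \emph{wrong} if $H(S)\ne0$. A \emph{flaw} is an inclusion-minimal member of the family of wrong sets that are listed in $L$. On unlisted sets, $H$ agrees with the coefficients of $g$. Assumption~\ref{ass} therefore gives
\begin{equation}\label{eq:visible}
X\text{ contains a wrong set but no flaw}\quad\Longrightarrow\quad h(X)\ne0 .
\end{equation}

\begin{lemma}[Two Ways to See an Error]\label{lem:flaws}
Suppose that $h(S)=0$ for every listed $S$, and that there are $\rho$ flaws.
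\begin{enumerate}
\item[(i)] Every flaw $M$ has an element $b$ with $h(M\setminus\{b\})\ne0$.
\item[(ii)] Let $A$ be an inclusion-minimal wrong set. Then $|A|\le d$, and there is a set $T$, disjoint from $A$ and of size at most $\rho$, such that $h(X)\ne0$ whenever $A\subseteq X\subseteq[n]\setminus T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $h(M)=0$ and $H(M)\ne0$, some proper subset $A$ of $M$ is wrong. Choose $b\in M\setminus A$. The set $M\setminus\{b\}$ contains $A$ and no flaw, so \eqref{eq:visible} applies.

(ii) By minimality, $h(A)=H(A)\ne0$. So $A$ is unlisted, and it is therefore a monomial of $g$. No flaw is contained in $A$. Form $T$ by choosing one element of $M\setminus A$ for each flaw $M$, and apply \eqref{eq:visible}.
\end{proof}

Part (i) is useful when there are many flaws, and part (ii) when there are few. Together they give a test whose cost does not depend on $n$ or on the sparsity of $g$.

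\begin{lemma}[Random Test]\label{lem:test}
Let $g$ be valid, and let $L$ be a well-formed list with at most $N$ terms. From $L$ and $N$ one can sample a query $X$ with the following properties. If $L=\head_N(g)$, then $h(X)=0$ always. Otherwise
\[
\Pr[h(X)\ne0]\ge\frac1{12\,V(N,d)} .
\]
\end{lemma}

\begin{proof}
If $L$ has fewer than $N$ terms, let $\cB=\{[n]\}$. Otherwise let $S$ be its last set, and let $\cB$ consist of $S$ and the sets $\{j\in S:j>b\}\cup[b-1]$ for $b\in S$. The subsets of these sets are exactly the sets $A\preceq S$. In both cases $|\cB|\le2d$, and $L=\head_N(g)$ if and only if no member of $\cB$ contains a wrong set.

Choose $X$ by one of three rules, each with probability $1/3$.
\begin{enumerate}
\item[(a)] Take a uniformly random listed set.
\item[(b)] Take a uniformly random listed set and delete a uniformly random element.
\item[(c)] Take a uniformly random $B\in\cB$ and delete each element independently with probability $1/(2d)$.
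\end{enumerate}
If a rule calls for a choice from an empty set, use (c) instead. Every such $X$ lies inside a member of $\cB$, which proves the first property.

Now let $L\ne\head_N(g)$. Put $r=\log(2Nd)/\log(2d)$ and $V=V(N,d)=N+Nd/r$. Then $(2d)^{r-1}=N$. Also $r\le1+\log N\le N$, so $V\ge\max\{N,d\}$. It suffices to find a rule that detects the error with probability at least $1/(4V)$.

If $h$ is non-zero at a listed set, rule (a) does so. Otherwise Lemma~\ref{lem:flaws} applies, and some $B\in\cB$ contains an inclusion-minimal wrong set $A$. Rule (c) chooses this $B$, keeps $A$ and avoids $T$ with probability at least
\[
\frac1{2d}\Bigl(1-\frac1{2d}\Bigr)^d(2d)^{-\rho}\ge\frac12(2d)^{-\rho-1}.
\]
This is $1/(4d)$ if $\rho=0$, and it is at least $1/(2N)$ if $\rho\le r-2$. In the remaining case $\rho\ge1$ and $\rho>r-2$, so $\rho\ge r/3$. Rule (b) then succeeds with probability at least $\rho/(Nd)\ge1/(3V)$.
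\end{proof}

To run the test with a noisy oracle, draw $\lceil36V(N,d)\rceil$ queries and compute the OR of the bits $\mathbf 1[h(X)\ne0]$ by Lemma~\ref{lem:frpu}(ii). The verdict is wrong with probability at most $e^{-3}+1/10<1/5$. Repeating and taking a majority gives a procedure $\textsc{Check}(g,L,N,\eta)$. It always makes $O(V(N,d)\log(1/\eta))$ queries, and for valid $g$ it decides whether $L=\head_N(g)$ with error probability at most $\eta$. It rejects malformed lists without querying.

\subsection{Robust Sparse M\"obius Transform}

Algorithm~\ref{alg} builds a batch of $N$ terms from about $\sqrt N$ smaller batches and checks it. A rejected batch is recomputed by the more expensive scan. Rejections are rare enough that this hardly affects the expected cost.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\KwIn{Noisy oracle for $f$, parameters $s,d,\delta$}
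\KwOut{The terms of $f$}
\Fn{$\textsc{Repair}(g,L,N,\eta)$}{
  \lIf{$\textsc{Check}(g,L,N,\eta/2)$ accepts}{\Return{$L$}}
  \Return{$\textsc{Scan}(g,N,\eta/2)$}\;
}
\Fn{$\textsc{Batch}(g,\ell)$}{
  $N\gets2^\ell$;\quad $\ell'\gets\lceil\ell/2\rceil$;\quad $L\gets$ empty list\;
  \lIf{$N\le n^2$}{\Return{$\textsc{Scan}(g,N,N^{-2})$}}
  \lFor{$i=1,\dots,2^{\ell-\ell'}$}{append $\textsc{Batch}(g-f_L,\ell')$ to $L$}
  \Return{$\textsc{Repair}(g,L,N,N^{-2})$}\;
}
$\ell\gets\lceil\log(s+1)\rceil$\;
\Return{$\textsc{Repair}\bigl(f,\textsc{Batch}(f,\ell),2^\ell,\min\{\delta,4^{-\ell}\}\bigr)$}\;
\caption{Robust Sparse M\"obius Transform}\label{alg}
\end{algorithm2e}

\begin{theorem}[Correctness and Complexity]\label{thm:upper}
Let $f$ be a valid polynomial with at most $s$ terms and arbitrary real coefficients. Given a noisy oracle, Algorithm~\ref{alg} recovers $f$ with probability at least $1-\delta$. Its expected number of queries is
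\[
O\bigl(sd\log n+\lambda\,sd\log(2d)+V(s,d)\log(1/\delta)\bigr).
\]
\end{theorem}

\begin{proof}
\emph{(Sketch.)} The scans at the bottom cost $O(d\log n)$ per term. Checking a batch of size $N$ with error $N^{-2}$ costs $O(\log N+d\log(2d))$ per term, and there are $O(\lambda)$ batch sizes. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
With unit-cost arithmetic, the running time is polynomial in $s$, $n$ and $\log(1/\delta)$. At constant error, Markov's inequality turns the expected query bound into a worst-case bound. For integer coefficients, the theorem holds for a Gaussian oracle with an extra factor $O(1+\sigma^2)$.
\end{remark}

\section{Lower Bounds}

We use two constructions. The first handles polynomials with fewer terms than their degree.

\begin{theorem}[Few Terms]\label{thm:few}
Let $2\le s<d\le n$. A randomized algorithm that learns $\cH_{n,s,d}$ from an exact oracle with success probability $2/3$ makes at least $s(d-s-1)/4$ queries in the worst case. A deterministic algorithm makes at least $(s-1)(d-s)$.
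\end{theorem}

\begin{proof}
\emph{(Sketch.)} Let the edges be the complements of the classes of a partition of $[d]$. A query reveals only whether the omitted vertices lie in one class. There are $s^{d-s}$ partitions to distinguish, and at most $d-s$ useful answers can be positive. The full proof is in Appendix~\ref{app:few}.
\end{proof}

The second construction hides needles next to a complete family of monomials.

\begin{theorem}[Hidden Needles]\label{thm:needles}
Let $6\le m\le d\le n$, $1\le k\le m/3$ and $s\ge3\binom mk$. Put $K=\binom m{k+1}$ and $t=\lfloor\frac12\binom mk\rfloor$.
\begin{enumerate}
\item[(i)] There is an $f_0\in\cH_{n,s,d}$ such that distinguishing it from the rest of $\cH_{n,s,d}$ with probability $2/3$ takes at least $K/3$ exact queries in expectation.
\item[(ii)] An algorithm that learns $\cF_{n,s,d}$ from a Gaussian oracle with error probability $\delta$ makes at least $\frac13\sigma^2K\ln(t/\delta)$ queries in expectation on some input.
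\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Sketch.)} The monomials $[m]\setminus P$ with $|P|\le k$ absorb the negative terms of all $K$ needles $\chi_Z$ with $|Z|=k+1$. Each needle must be excluded by its own queries. If up to $t$ needles may be present, a typical one must be missed with probability at most $\delta/t$. The full proof is in Appendix~\ref{app:needles}.
\end{proof}

\begin{corollary}[Query Lower Bounds]\label{cor:lower}
Let $(s,d)$ be admissible and $n\ge d$. Learning $\cH_{n,s,d}$ takes $\Omega(V(s,d))$ exact queries. Learning $\cF_{n,s,d}$ with error probability $\delta$ takes $\Omega(V(s,d)\log(s/\delta))$ noisy queries, and $\Omega(\sigma^2V(s,d)\log(s/\delta))$ Gaussian queries.
\end{corollary}

\begin{proof}
Appendix~\ref{app:param} chooses $m$ and $k$ with $K=\Omega(V(s,d))$ and $t=\Omega(s)$. Rounding a Gaussian oracle with $\sigma=1/2$ gives a noisy oracle, so the Gaussian bound implies the noisy one.
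\end{proof}

Theorem~\ref{thm:few} gives $\Omega(sd)$ for $2\le s\le d/2$, and pairs with $d/2<s\le d$ are admissible. This proves the first contribution. Combining Corollary~\ref{cor:lower} with Theorem~\ref{thm:upper} gives the following.

\begin{corollary}[Noisy Query Complexity]\label{cor:tight}
Let $(s,d)$ be admissible and $d\le n\le d^{O(1)}$. Let $Q_\delta$ be the optimal expected number of noisy queries, on the worst input, for learning valid $s$-sparse polynomials with error probability $\delta$. Then
\[
\Omega(sd\log n)\le Q_{1/3}\le O(\lambda\,sd\log n).
\]
If $s=\Theta(d^k)$ for a fixed integer $k\geq1$, or if $\delta\le s^{-\lambda}$, then
\[
Q_\delta=\Theta\Bigl(\frac{sd\log n}{\log s}\cdot\log\frac s\delta\Bigr).
\]
\end{corollary}

\begin{proof}
Here $V(s,d)\log s=\Theta(sd\log n)$, so the upper bound is $O(V(s,d)\log(s^\lambda/\delta))$. If $s=\Theta(d^k)$, then $\lambda=O(1)$.
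\end{proof}

\begin{remark}[The Price of Noise]
Let $s=\Theta(d^k)$. For $d=n^\beta$ with fixed $0<\beta<1$, the query bound of FASMT is exactly the noisy query complexity, up to constants. For $d=\Theta(n)$, noise raises the complexity from $\Theta(sn)$ to $\Theta(sn\log n)$.
\end{remark}

\section{Application to Hypergraphs and Coverage Functions}

A member of $\cH_{n,s,d}$ counts the edges of a simple hypergraph inside a queried vertex set. The function $c(Z)=f([n])-f([n]\setminus Z)$ counts the edges that meet $Z$. It is a coverage function on the ground set $[n]$, whose universe is the set of edges.

\begin{corollary}[Reconstruction and Verification]\label{cor:coverage}
Consider exact queries and success probability $2/3$.
\begin{enumerate}
\item[(i)] Reconstructing a coverage function on $[n]$ with a universe of size at most $s$ takes $\Theta(sn)$ value queries if $2\le s\le n$, or if $s=\Theta(n^k)$ for a fixed integer $k\ge1$.
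\item[(ii)] Let $(s,d)$ be admissible and $n\ge d$. Deciding whether a hidden hypergraph of rank at most $d$ equals a given one with at most $s$ edges takes $\Theta(sd\log d/\log s)$ edge-count queries in the worst case. The queries can be non-adaptive.
\end{enumerate}
\end{corollary}

\begin{proof}
In each of our hard families for exact queries, the value $f([n])$ is the same for all members. Queries to $c$ and to $f$ are then equivalent, and the lower bound in (i) follows with $d=n$. The upper bound is Theorem~2.2 of \citet{chakrabarty2012}, which reconstructs such a function with $O(sn)$ queries. For (ii), apply Lemma~\ref{lem:test} with $N=s+1$, and Theorem~\ref{thm:needles}(i) with the parameters of Appendix~\ref{app:param}.
\end{proof}

When $s\to\infty$ and $s=o(n)$, the deterministic bound $(s-1)(n-s)$ also shows that the query count of \citet{wendler2021} is optimal among deterministic algorithms up to a factor $1+o(1)$.

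\section{Conclusion and Open Questions}

Counting underestimates the cost of sparse M\"obius transforms of large degree. With exact answers and $d=\Theta(n)$, FASMT cannot be improved by more than a constant when $s\le d$ or $s=\Theta(d^k)$. With noisy answers and $s=\Theta(d^k)$, the complexity is $\Theta(sd\log n)$ whenever $d=n^{\Omega(1)}$.

\paragraph{Open questions.}
\begin{itemize}
\item \textbf{Non-integer exponents}: At $s=d^{3/2}$, our construction has far fewer than $sd$ needles. Does the ratio of the optimal query count to $sd$ drop between consecutive integer powers of $d$?
\item \textbf{The factor $\lambda$}: Algorithm~\ref{alg} uses fresh queries at every batch size. Can evidence be reused, so that $O(sd\log n)$ noisy queries suffice for all $s$?
\item \textbf{Very many terms}: For $d=n$ and admissible superpolynomial $s$, the exact query complexity lies between $\Omega(sn\log n/\log s)$ and $O(sn)$. By Corollary~\ref{cor:coverage}(ii), a better lower bound for hypergraphs must show that learning is harder than verification.
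\end{itemize}

\appendix

\section{Noisy Search Primitives}\label{app:primitives}

We recall the arguments of \citet{feige1994} for Lemma~\ref{lem:frpu}. They need only a bound on the conditional probability of each error.

\textit{Search.} Set $a_0=0$ and $a_{m+1}=1$. Form a balanced binary tree of intervals on $[m+1]$, of depth $D=\lceil\log(m+1)\rceil$, and hang an infinite path of copies below each leaf. Start at the root. At a node $[u,v]$, test whether $a_{u-1}=0$ and $a_v=1$. At the root this holds by definition. If the test fails, move up. Otherwise move down, reading the last bit of the left child when there are two children to choose from.

With a constant number of votes per bit, a step is error-free with conditional probability at least $9/10$. Fix a target far down the correct path. An error-free step reduces the distance to it by one, and any other step increases that distance by at most one. After $O(D+\log(1/\eta))$ steps, the net progress is at least $D$ with probability at least $1-\eta$. The walk is then at or below the correct leaf.

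\textit{OR.} Pad $m$ to a power of two with zeros and run a knockout tournament. In a match of round $i$, read the first contestant by a majority vote with error $2^{-i}/20$. Advance it if the vote is $1$, and advance the other contestant otherwise. Finally, read the winner with error $1/20$. The cost is $\sum_i m2^{-i}\,O(i)=O(m)$. If some bit is $1$, the winner is $1$ unless a vote fails on the path from that bit to the root. This has probability at most $1/20$.

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textit{Correctness.} If $g$ is valid, then $\textsc{Repair}(g,L,N,\eta)$ returns $\head_N(g)$ with probability at least $1-\eta$, for every list $L$ of at most $N$ terms. Hence $\textsc{Batch}(g,\ell)$ returns $\head_{2^\ell}(g)$ with probability at least $1-4^{-\ell}$. In the last line $2^\ell>s$, so the output is the list of all terms of $f$ with probability at least $1-\delta$.

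\textit{Worst-case cost.} Consider a call $\textsc{Batch}(g,\ell)$ with $N=2^\ell$, where $g$ need not be valid. If $N\le n^2$, it makes $O(Nd\log n)$ queries. Otherwise $\ell\ge3$, so $\ell'\le2\ell/3$, and its own repair makes $O(Nd\ell)$ queries. Summing a geometric series over the levels shows that the call always makes $O(Nd(\ell+\log n))$ queries.

\textit{Expected cost of a batch.} Let $2^\ell e(\ell)$ be the supremum of the expected cost of $\textsc{Batch}(g,\ell)$ over valid $g$ and noisy oracles. Suppose $N>n^2$. Up to and including the first incorrect recursive call, each recursive call receives a valid polynomial. These calls cost at most $Ne(\ell')$ in expectation. The probability that some recursive call is incorrect is at most
\[
2^{\ell-\ell'}4^{-\ell'}\le N^{-1/2}.
\]
The calls after the first incorrect one therefore contribute $O(N^{1/2}d\ell)$ in expectation.

If all recursive calls are correct, then $L=\head_N(g)$. So the repair runs its scan with probability at most $N^{-1/2}+N^{-2}$, which contributes another $O(N^{1/2}d\ell)=O(Nd)$. The check costs $O(V(N,d)\,\ell)=O(N\ell+Nd\log(2d))$. Thus
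\[
e(\ell)\le e(\ell')+O\bigl(\ell+d\log(2d)\bigr).
\]
Starting from $\ell=\lceil\log(s+1)\rceil$, the recursion reaches $\ell\le2\log n$ after $O(\lambda)$ levels. Since $\log s\le d\log(n+1)$, the top batch costs $O(sd\log n+\lambda\,sd\log(2d))$ in expectation.

\textit{The last repair.} Here $s<N\le2s$ and $\eta=\min\{\delta,N^{-2}\}$. The check costs
\[
O\bigl(V(s,d)\log(2s/\delta)\bigr)=O\bigl(sd\log n+V(s,d)\log(1/\delta)\bigr).
\]
The scan runs with probability at most $2N^{-2}$, so its expected cost is $O(d\log(n/\eta))$. This is within the same bound, because $d\le V(s,d)$. \qed

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}

\textit{Step 1: The family.} Color $U=[d]$ with $s$ colors, giving vertex $c$ the color $c$ for each $c\in[s]$. The other $u=d-s$ vertices are colored freely. For color classes $P_1,\dots,P_s$, let $f=\sum_c x^{U\setminus P_c}\in\cH_{n,s,d}$. Put $Z=U\setminus X$. Then $f(X)=s$ if $Z=\emptyset$. Otherwise $f(X)=1$ if $Z$ is monochromatic, and $f(X)=0$ if it is not. The $s^u$ colorings give distinct polynomials, as the queries with $Z=\{c,v\}$ and $c\in[s]$ show.

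\textit{Step 2: Randomized algorithms.} Suppose the algorithm makes at most $q$ queries. Fix its coins so that it is correct on at least $\frac23s^u$ colorings. Remove every query whose answer is the same for all colorings consistent with the earlier answers. All remaining answers are $0$ or $1$.

Call two vertices linked if they are joined by a chain of sets $Z$ that received the answer $1$. Each remaining answer $1$ merges at least two linked components, since otherwise it would have been forced. There are $d$ components initially and never fewer than $s$. So every transcript contains at most $u$ ones. No transcript is a prefix of another, so they remain distinct when padded with zeros to length $q$. For $y=3/(2s)\le1$, we obtain
\[
\frac23s^u\le\sum_{i\le u}\binom qi\le y^{-u}(1+y)^q\le\Bigl(\frac{2s}3\Bigr)^ue^{3q/(2s)}.
\]
Hence $q\ge\frac23\ln(3/2)\,s(u-1)\ge s(u-1)/4$.

\textit{Step 3: Deterministic algorithms.} An adversary keeps an $s$-colorable graph $\Gamma$ on $U$, which starts as the clique on $[s]$. Consider a query with $Z\ne\emptyset$. If some proper $s$-coloring of $\Gamma$ gives two vertices of $Z$ different colors, the adversary joins these two vertices and answers $0$. Otherwise it answers $1$. Every proper $s$-coloring of the final graph is consistent with all answers.

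The final graph must therefore determine the partition. Any two color classes then induce a connected subgraph, since otherwise exchanging the two colors on one component would give a different partition. So $\Gamma$ has at least
\[
\sum_{c<c'}\bigl(|P_c|+|P_{c'}|-1\bigr)=(s-1)d-\binom s2
\]
edges. It began with $\binom s2$ edges and gained at most one per query. Hence there were at least $(s-1)(d-s)$ queries. \qed

\subsection{Proof of Theorem~\ref{thm:needles}}\label{app:needles}

Let $U=[m]$. Below, $P$ ranges over subsets of $U$, and $Z$ over the $K$ subsets of size $k+1$. The conditions $m\ge6$ and $1\le k\le m/3$ give
\begin{equation}\label{eq:binom}
\sum_{j\le k}\binom mj\le2\binom mk,\qquad
K\ge\frac m{3k}\binom mk\ge2t,\qquad t\ge3 .
\end{equation}

\textit{Step 1: Exact queries.} Let $f_0$ be the sum of $x^{U\setminus P}$ over all $P$ with $|P|\le k$ and $|P|\equiv k\pmod2$. By \eqref{eq:needle}, the negative terms of $\chi_Z$ cancel terms of $f_0$. Its positive terms are absent from $f_0$ and are equally many. Hence $f_0$ and all the polynomials $f_0+\chi_Z$ lie in $\cH_{n,s,d}$.

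Let $q_Z$ count the queries with $X\cap U=U\setminus Z$. With the same coins, the runs on $f_0$ and $f_0+\chi_Z$ agree until such a query is made. Their acceptance probabilities differ by at least $1/3$, so $\Pr_{f_0}[q_Z\ge1]\ge1/3$. Summing over $Z$ proves (i).

\textit{Step 2: Many needles at once.} For a family $\cM$ of at most $t$ sets $Z$, define
\[
f_\cM=(t+1)\sum_{|P|\le k}x^{U\setminus P}+\sum_{Z\in\cM}\chi_Z .
\]
For $|P|\le k$, the coefficient of $x^{U\setminus P}$ is an integer between $1$ and $2t+1\le s$. The only other monomials are the sets $U\setminus Z$ with $Z\in\cM$, and they have coefficient $1$. By \eqref{eq:binom}, there are at most $s$ terms. So the $f_\cM$ are distinct members of $\cF_{n,s,d}$. Write $\Pr_\cM$ and $\E_\cM$ for a run on $f_\cM$. We may assume that the expected number of queries is finite on each of them.

\textit{Step 3: Change of measure.} Fix a family $\cN$ of size $t$. For $Z\in\cN$, let $O_Z$ be the event that the output is $f_{\cN\setminus\{Z\}}$, and put
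\[
a_Z=\Pr\nolimits_{\cN\setminus\{Z\}}[O_Z]\ge\tfrac23,\qquad b_Z=\Pr\nolimits_\cN[O_Z].
\]
The events $O_Z$ are disjoint, and each is an error on $f_\cN$. Hence $\sum_{Z\in\cN}b_Z\le\delta$.

The polynomials $f_{\cN\setminus\{Z\}}$ and $f_\cN$ differ by $1$ on the queries counted by $q_Z$, and they agree elsewhere. By the chain rule, the relative entropy between the two runs is $\E_{\cN\setminus\{Z\}}[q_Z]/(2\sigma^2)$. Data processing, which is valid for random stopping times \citep[Lemma~1]{kaufmann2016}, gives
\[
\frac{\E_{\cN\setminus\{Z\}}[q_Z]}{2\sigma^2}\ge\kl(a_Z,b_Z)\ge\frac23\ln\frac1{b_Z}-\ln2,
\]
where $\kl$ is the relative entropy between Bernoulli distributions. Average over $Z\in\cN$ and use the convexity of $-\ln$. Since $t/\delta\ge9$,
\begin{equation}\label{eq:avg}
\frac1t\sum_{Z\in\cN}\E_{\cN\setminus\{Z\}}[q_Z]
\ge2\sigma^2\Bigl(\frac23\ln\frac t\delta-\ln2\Bigr)
\ge\frac23\sigma^2\ln\frac t\delta .
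\end{equation}

\textit{Step 4: Double counting.} Choose $\cN$ uniformly, and then $Z\in\cN$ uniformly. This is the same as choosing $\cM=\cN\setminus\{Z\}$ uniformly among families of size $t-1$, and then $Z\notin\cM$ uniformly. By \eqref{eq:avg}, some $\cM$ therefore satisfies
\[
\sum_{Z\notin\cM}\E_\cM[q_Z]\ge(K-t+1)\cdot\frac23\sigma^2\ln\frac t\delta\ge\frac13\sigma^2K\ln\frac t\delta .
\]
No query is counted by two different $q_Z$, so this proves (ii). \qed

\subsection{Choice of Parameters}\label{app:param}

Let $(s,d)$ be admissible, with $d$ large. We find $m\le d$ and $k\le m/3$ such that
\[
m=\Omega(d),\qquad k=O(\log s/\log d),\qquad \Omega(s)\le\binom mk\le s/3 .
\]
Then $t=\Omega(s)$, and \eqref{eq:binom} gives $K=\Omega(sd\log d/\log s)=\Omega(V(s,d))$.

If $s=\Theta(d^k)$, keep this $k$ and take $m=\lfloor cd\rfloor$ for a sufficiently small constant $c>0$.

Now let $d^{\log d}\le s\le2^{d^{1-\varepsilon}}$. Put $k_1=\lceil\log s/(\varepsilon\log d)\rceil$. Then $k_1\le d^{1-\varepsilon}$, so $\binom d{k_1}\ge d^{\varepsilon k_1}\ge s$. Let $k\le k_1$ be the least integer with $\binom dk>s/3$, and let $m<d$ be the largest integer with $\binom mk\le s/3$. From $d^k>s/3$ we get $k\ge\log d-1$, and hence $4^k\ge d$. Therefore
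\[
\binom{\lfloor d/4\rfloor}k\le4^{-k}\binom dk\le4^{-k}d\binom d{k-1}\le\frac s3 .
\]
It follows that $m\ge\lfloor d/4\rfloor\ge3k$. Finally, $\binom mk\ge\frac12\binom{m+1}k>s/6$. \qed

\end{document}
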